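\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\op}{\mathrm{op},1}
\newcommand{\FDP}{\mathrm{FDP}_{\mathrm d}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm d}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hT}{\widehat\Theta}

\title{A Short Proof of Directional FDR Control\\ for Sub-Gaussian Sparse GLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

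\begin{abstract}
In a sparse generalized linear model (GLM) with more covariates than
observations, the signs of the coefficients can be inferred by thresholding
debiased Lasso statistics. Cui, Jia, Xiao and Zhang showed that a data-driven
threshold asymptotically controls the directional false discovery proportion and
rate (FDR). Their argument rests on moderate deviation estimates for single
statistics and for pairs. We give a short, self-contained proof that uses no such
estimates. The numbers of errors at all thresholds are dominated by one smooth
function of the score vector. For a Gaussian vector this function is small by
Chebyshev's inequality, and one Lindeberg replacement transfers this fact to the
scores. The proof covers the full range of dimension and sparsity in the original
theorem. It also shows that two of the eight original conditions, on correlated
pairs and on eigenvalues, can be dropped.
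\end{abstract}

\noindent\textbf{Keywords}: debiased Lasso; directional false discovery rate;
Lindeberg replacement; Gebelein's inequality.

\section{Introduction}

Regression problems in genetics and other fields often have far more covariates
than observations, together with a binary or otherwise non-Gaussian response. A
standard approach is to fit a generalized linear model with the Lasso penalty
\citep{T96}. The penalty biases the estimate, but a one-step correction restores
the asymptotic normality of each coordinate \citep{ZZ14,JM14,vdG14}. This yields
one test statistic for every covariate.

When these statistics are used together, the usual error criterion is the false
discovery rate of \citet{BH95}. Its directional version also counts a discovery
as false when the reported sign is wrong. For dependent statistics that are only
approximately normal, \citet{L13} and \citet{LS14} proved FDR control through a
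law of large numbers for the number of exceedances, uniform in the threshold.
This method was carried over to the debiased Lasso by \citet{JJ19} for linear
models, by \citet{MCL20} for logistic regression, and by \citet{CJXZ} for
sub-Gaussian GLMs.

Our aim is a simpler proof of the main result of the last paper, its Theorem~2.
The original proof, which is the only one we know, starts from a sharp oracle
inequality for the Lasso and linearizes the statistics. It then bounds the
variance of the number of exceedances pair by pair. The relevant probabilities are
nearly as small as $p^{-2}$, so a bivariate normal approximation with small
relative error is needed. The pairs are split into three classes by the size of
their correlation, and the tail estimates are imported from Lemmas~6.1 and~6.2 of
\citet{L13}.

The present proof is simpler in three respects. First, it needs no moderate
deviation theorem. Normal approximation enters once, for the expectation of one
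bounded smooth function, and only an additive error $o(1)$ is required. Taylor's
formula gives this. Second, dependence is handled only for an exactly Gaussian
vector, where one covariance inequality covers all pairs. The three classes
disappear, and conditions (C7) and (C8) of \citet{CJXZ} are not needed. Third, the
linearization is a deterministic calculation on one event of high probability,
and it does not need the sharp oracle inequality. Beyond calculus and elementary
probability, we quote only Hoeffding's inequality and Mehler's identity for
Hermite polynomials.

The individual tools are known. Our linearization is a condensed form of the one
in \citet{CJXZ}, built from standard arguments of \citet{BRT09}, \citet{vdGB09},
\citet{CLL11} and \citet{vdG14}. The reduction to exceedance counts and the grid of
thresholds come from the multiple testing papers above. The replacement method is
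due to \citet{Lin22}. Smooth maxima were combined with it by \citet{Ch05}, and they
are central to the Gaussian approximations of \citet{CCK13}. Logistic smoothing is
interpreted as a random shift of thresholds in \citet{CCKK26}, and smoothed order
statistics are used by \citet{D25} and \citet{BBS26}. The covariance inequality is
that of \citet{G41}; see \citet{BC06} for its application to sums. Hermite
expansions of false discovery counts appear in \citet{SL11} and \citet{DR16}.
Closest to our Gaussian step, \citet{SG26} combine them with Chebyshev's inequality
on a dyadic grid, for exactly Gaussian statistics. What we add is the function
\eqref{Psi}, which transfers a bound of this kind to non-Gaussian sums at all
thresholds simultaneously.

Section~2 gives the model and states the linearization. Section~3 describes the
testing procedure and states the theorem, along with the counting bound behind it.
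Complete proofs follow in the Supplementary Materials.

\section{Notations, Model and Debiased Statistics}

\subsection{Notations}

We write $[p]=\{1,\dots,p\}$ and let $e_j$ be the $j$th unit vector. For a matrix,
$\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\op}$ is the
largest absolute column sum. The derivative in direction $v$ is $\partial_v$. The
standard normal density is $\phi$, its upper tail is $Q$, and $G=2Q$. Two
thresholds occur throughout:
\[
t_p=\sqrt{2\log p-2\log\log p},\qquad t_*=\sqrt{2\log p}.
\]
Limits are taken as $n\to\infty$ with $p=p(n)\to\infty$, and inequalities are
asserted for large $n$. Constants $c,C$, and those implicit in $\lesssim$,
$\gtrsim$ and $\asymp$, do not depend on $n$, on the coordinate or on the
threshold. ``With high probability'' means with probability tending to one.

\subsection{Model settings and the debiased estimator}

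The observations $(x_i,y_i)\in\mR^p\times\mR$, $i\in[n]$, are i.i.d. For a fixed
function $b\in C^2(\mR)$ they satisfy
\[
y_i=\dot b(x_i^T\beta^0)+w_i,\qquad \mE(w_i\mid x_i)=0,\qquad
\mE(w_i^2\mid x_i)=\ddot b(x_i^T\beta^0).
\]
The support $S$ of $\beta^0$ has size $s_0\ge1$. Put
\[
\ell(\beta)=\frac1n\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)\},\qquad
\Sigma_n(\beta)=\frac1n\sum_{i=1}^nx_ix_i^T\,\ddot b(x_i^T\beta),\qquad
\Sigma=\mE\,\Sigma_n(\beta^0).
\]
The Lasso and CLIME estimators are any solutions of
\begin{align}
\hb&\in\arg\min_\beta\{-\ell(\beta)+\lambda\|\beta\|_1\},\label{lasso}\\
\hT_j&\in\arg\min_\omega\{\|\omega\|_1:
\|\Sigma_n(\hb)\omega-e_j\|_\infty\le\lambda_n\},\qquad j\in[p].\label{clime}
\end{align}
The debiased estimator and the test statistics are
\[
\hb^{\,d}_j=\hb_j+\hT_j^T\dot\ell(\hb),\qquad
T_j=\sqrt n\,\hb^{\,d}_j\big/\hT_{jj}^{1/2}.
\]
We shall see that they are well defined with high probability. On the remaining
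event the $T_j$ may be given any values.

\subsection{Regularity conditions and linearization}

We keep the numbering of \citet{CJXZ}.
\begin{itemize}
\item[(C1)] $\|x_i\|_\infty\le L$ for a constant $L$.
\item[(C2)] $\|\beta^0\|_1\le B$ for a constant $B$.
\item[(C3)] For some constants $a>1$ and $\kappa^*>0$, we have
$z^T\mE(x_1x_1^T)z\ge\kappa^*\|z\|_2^2$ whenever
$(a-1)\|z_{S^c}\|_1\le a\|z_S\|_1+\sqrt{s_0}\,\|z_S\|_2$.
\item[(C4)] (i) $\mE(e^{sw_i}\mid x_i)\le e^{\sigma^2s^2/2}$ for all $s\in\mR$, with
$\sigma$ constant. (ii) $\ddot b$ is positive, and Lipschitz on compact intervals.
\item[(C5)] (i) $n\ll p$, and $p=o(e^{n^r})$ for some $0<r<1/5$.
(ii) $s_0=o(n^{1/4}/\log p)$.
\item[(C6)] Let $\Theta=\Sigma^{-1}$ and $M=\|\Theta\|_{\op}$, and let $r_j$ be the
number of nonzero entries of the column $\Theta_j$. Then
$M^2\max_jr_j=O(\sqrt{\log p})$.
\end{itemize}
With $\eta=\sqrt{(\log p)/n}$, the tuning parameters satisfy
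\begin{equation}\label{tuning}
2a\sigma L\eta\le\lambda\lesssim\eta,\qquad
C_1Ms_0\eta\le\lambda_n\lesssim Ms_0\eta,
\end{equation}
where $C_1$ is the constant in \eqref{hess} below, which does not depend on
$\lambda_n$.

\begin{remark}
This is the setting of \citet{CJXZ} with its conventions written out. The cone in
(C3) and the positivity of $\ddot b$ come from their Theorem~1 and the comment after
it. Their Proposition~1 specifies the orders $\lambda\asymp\sqrt{\log(p/s_0)/n}$
and $\lambda_n\asymp Ms_0\eta$. These agree with \eqref{tuning}, because
$s_0\le p^{1/4}$. Their proof, like ours, needs the constants in these orders to be
large enough. It takes $\lambda=12a\sigma L\sqrt{\log(2pe/s_0)\log(1/\delta)/n}$
with $\delta<1/2$, which exceeds our lower bound. It also takes $\lambda_n$ such
that, with high probability, every $\Theta_j$ is feasible in \eqref{clime}. This
feasibility is our only use of the lower bound on $\lambda_n$.
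\end{remark}

Define the standardized scores and the set of wrong sign claims by
\begin{equation}\label{scores}
Z_j=\frac1{\sqrt n}\sum_{i=1}^n\frac{\Theta_j^Tx_iw_i}{\Theta_{jj}^{1/2}},\qquad
\mathcal I=\{(j,\nu)\in[p]\times\{\pm1\}:\nu\beta^0_j\le0\}.
\end{equation}
Note that $|\mathcal I|=2p-s_0$. The first proposition says that a statistic can be
large in a wrong direction only if its score is.

\begin{proposition}\label{linear}
Assume (C1)--(C6) and \eqref{tuning}. There is a deterministic sequence
$0\le h=o(1/\sqrt{\log p})$ such that, with high probability,
\[
\nu T_j\ge t\ \Longrightarrow\ \nu Z_j\ge t-h
\qquad\text{for all }(j,\nu)\in\mathcal I\text{ and }t\in[0,t_*].
\]
\end{proposition}

\section{The Multiple Testing Procedure}

\subsection{Problem formulation}

A procedure reports a set $\widehat S\subseteq[p]$ and a sign
$\widehat\nu_j\in\{\pm1\}$ for each $j\in\widehat S$. With the convention
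$\sign(0)=0$, the report on $j$ is wrong if $\widehat\nu_j\ne\sign(\beta_j^0)$, that
is, if $(j,\widehat\nu_j)\in\mathcal I$.

\begin{definition}
The directional false discovery proportion and rate are
\[
\FDP=\frac{|\{j\in\widehat S:(j,\widehat\nu_j)\in\mathcal I\}|}{|\widehat S|\vee1},
\qquad \FDR=\mE\,\FDP .
\]
\end{definition}

\subsection{The procedure and directional FDR control}

\textbf{GMT procedure} \citep{CJXZ}. Fix $\alpha\in(0,1]$. Let
$D(t)=|\{j:|T_j|\ge t\}|\vee1$ and
\begin{equation}\label{t0}
t_0=\inf\{t\in[0,t_p]:pG(t)\le\alpha D(t)\},
\end{equation}
with $t_0=t_*$ if this set is empty. Report $\widehat S=\{j:|T_j|\ge t_0\}$, with
signs such that $\widehat\nu_jT_j=|T_j|$.

\begin{theorem}\label{main}
Assume (C1)--(C6) and \eqref{tuning}. For every $\varepsilon>0$, the GMT procedure
satisfies
\[
\mP\left(\frac{\FDP}{\alpha(1-\frac{s_0}{2p})}\le1+\varepsilon\right)\to1,
\qquad
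\limsup_{n\to\infty}\frac{\FDR}{\alpha(1-\frac{s_0}{2p})}\le1 .
\]
\end{theorem}

Theorem~2 of \citet{CJXZ} has the same conclusion under two more conditions. Their
(C7) limits the number of large standardized entries of $\Theta$, and their (C8)
keeps the eigenvalues of $\Sigma$ between two positive constants.

By Proposition~\ref{linear}, it is enough to count large scores. The next
proposition does this for a general sum of independent vectors.

\begin{proposition}\label{count}
Let $p\le m\le2p$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors in
$\mR^m$ whose covariance matrix $R$, possibly singular, has unit diagonal. Suppose
that
\begin{equation}\label{hyp}
(\log p)^5=o(n),\qquad \mE\|\xi_1\|_\infty^4=O(\log p),\qquad
\|R\|_{\op}=o(\sqrt{\log p}).
\end{equation}
Put $V=n^{-1/2}\sum_i\xi_i$ and $N(t)=|\{j:V_j\ge t-h\}|$, where
$0\le h=o(1/\sqrt{\log p})$ is deterministic. Then for each fixed $\rho>1$, with
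high probability,
\[
N(t_*)=0\qquad\text{and}\qquad N(t)\le\rho^5mQ(t)\quad\text{for all }t\in[0,t_p].
\]
\end{proposition}

The proof bounds each indicator in $N(t)$ by a logistic curve whose width is
slightly less than $1/\sqrt{\log p}$. This is narrow enough to leave the Gaussian
mean almost unchanged, so the smoothing never has to be removed. Moreover, the
derivatives of the logistic function are bounded by a multiple of the function
itself. This property survives summation, so no factor $p$ enters the Lindeberg
error.

\begin{remark}
The proofs use (C4)(i) only for $s$ in a fixed neighborhood of zero. Thus
Theorem~\ref{main} also covers Poisson regression, where the noise is not
sub-Gaussian but $\log\mE(e^{sw_i}\mid x_i)\le e^{LB}s^2$ for $|s|\le1$.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Bao et~al.(2026)]{BBS26}
Bao, Z., Bucht, T., and Schnelli, K. (2026). Order statistics for edge eigenvectors
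of Wigner matrices. arXiv:2606.17425.

\bibitem[Benjamini and Hochberg(1995)]{BH95}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing.
\emph{J. R. Stat. Soc. B}, 57:289--300.

\bibitem[Be\'ska and Ciesielski(2006)]{BC06}
Be\'ska, M. and Ciesielski, Z. (2006). Gebelein's inequality and its consequences.
\emph{Banach Center Publ.}, 72:11--23.

\bibitem[Bickel et~al.(2009)]{BRT09}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso
and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732.

\bibitem[Cai et~al.(2011)]{CLL11}
Cai, T.~T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach
to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:594--607.

\bibitem[Chatterjee(2005)]{Ch05}
Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

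\bibitem[Chernozhukov et~al.(2013)]{CCK13}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and
multiplier bootstrap for maxima of sums of high-dimensional random vectors.
\emph{Ann. Statist.}, 41:2786--2819.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp
high-dimensional Gaussian approximations over rectangles without covariance
restrictions. arXiv:2611.21474.

\bibitem[Cui et~al.(2021)]{CJXZ}
Cui, C., Jia, J., Xiao, Y., and Zhang, H. (2021). Directional FDR control for
sub-Gaussian sparse GLMs. arXiv:2105.00393.

\bibitem[Delattre and Roquain(2016)]{DR16}
Delattre, S. and Roquain, E. (2016). On empirical distribution function of
high-dimensional Gaussian vector components with an application to multiple
testing. \emph{Bernoulli}, 22:302--324.

\bibitem[Ding et~al.(2025)]{D25}
Ding, Y., Li, Q., Shi, Y., Sun, L., and Zhang, L. (2025). Gaussian multiplier
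bootstrap procedure for the $k$th largest coordinate of high-dimensional
statistics. arXiv:2508.14400.

\bibitem[Gebelein(1941)]{G41}
Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und
Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung.
\emph{Z. Angew. Math. Mech.}, 21:364--379.

\bibitem[Javanmard and Javadi(2019)]{JJ19}
Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased
Lasso. \emph{Electron. J. Stat.}, 13:1212--1253.

\bibitem[Javanmard and Montanari(2014)]{JM14}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing
for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909.

\bibitem[Lindeberg(1922)]{Lin22}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225.

\bibitem[Liu(2013)]{L13}
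Liu, W. (2013). Gaussian graphical model estimation with false discovery rate
control. \emph{Ann. Statist.}, 41:2948--2978.

\bibitem[Liu and Shao(2014)]{LS14}
Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in
large-scale $t$-tests with false discovery rate control.
\emph{Ann. Statist.}, 42:2003--2025.

\bibitem[Ma et~al.(2021)]{MCL20}
Ma, R., Cai, T.~T., and Li, H. (2021). Global and simultaneous hypothesis testing for
high-dimensional logistic regression models.
\emph{J. Amer. Statist. Assoc.}, 116:984--998.

\bibitem[Schwartzman and Lin(2011)]{SL11}
Schwartzman, A. and Lin, X. (2011). The effect of correlation in false discovery rate
estimation. \emph{Biometrika}, 98:199--214.

\bibitem[Shang and Guo(2026)]{SG26}
Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the
Benjamini--Hochberg procedure under slowly decaying Gaussian correlations.
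arXiv:2611.32898.

\bibitem[Tibshirani(1996)]{T96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
\emph{J. R. Stat. Soc. B}, 58:267--288.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vdGB09}
van~de Geer, S. and B\"uhlmann, P. (2009). On the conditions used to prove oracle
results for the Lasso. \emph{Electron. J. Stat.}, 3:1360--1392.

\bibitem[van~de Geer et~al.(2014)]{vdG14}
van~de Geer, S., B\"uhlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically
optimal confidence regions and tests for high-dimensional models.
\emph{Ann. Statist.}, 42:1166--1202.

\bibitem[Zhang and Zhang(2014)]{ZZ14}
Zhang, C.-H. and Zhang, S.~S. (2014). Confidence intervals for low dimensional
parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76:217--242.

\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Materials}\end{center}

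\section{Three standard lemmas}

In this section $V=n^{-1/2}\sum_{i=1}^n\xi_i$, where the $\xi_i\in\mR^m$ are i.i.d.\
and centered. Their covariance matrix $R$ has unit diagonal, and $g\sim N(0,R)$.

\begin{lemma}\label{tail}
We have $Q(t-u)\le Q(t)e^{(1+t)u}$ for $t,u\ge0$. Moreover,
$pQ(t_p)\gtrsim\sqrt{\log p}$ and $pQ(t_*)\to0$.
\end{lemma}

\begin{proof}
Mills' bounds give $\phi(x)/(1+x)\le Q(x)\le\phi(x)/x$ for $x>0$, and
$\phi(x)\le Q(x)$ for $x\le0$. Hence $-(\log Q)'=\phi/Q\le1+t$ on $[t-u,t]$, and
integration gives the first claim. The others follow from
$p\phi(t_p)=\phi(0)\log p$ and $p\phi(t_*)=\phi(0)$.
\end{proof}

\begin{lemma}[Gebelein]\label{geb}
For bounded measurable $\psi$,
$\Var\sum_{j=1}^m\psi(g_j)\le m\|R\|_{\op}\,\mE\psi(g_1)^2$.
\end{lemma}

\begin{proof}
Expand $\psi=\sum_lc_lP_l$ in orthonormal Hermite polynomials. Mehler's identity
states that $\mE P_l(g_j)P_{l'}(g_k)$ equals $R_{jk}^{\,l}$ if $l=l'$ and zero
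otherwise. Therefore
$|\Cov(\psi(g_j),\psi(g_k))|=|\sum_{l\ge1}c_l^2R_{jk}^{\,l}|
\le|R_{jk}|\,\mE\psi(g_1)^2$. Sum over $j$ and $k$.
\end{proof}

\begin{lemma}[Lindeberg]\label{lind}
Let $H:\mR^m\to\mR$ be bounded and smooth, with
$|\partial_v^kH|\le(A\|v\|_\infty)^k$ for all $v$ and $1\le k\le4$. Then
\[
|\mE H(V)-\mE H(g)|\le\frac{A^3\,\mE\|\xi_1\|_\infty^3}{\sqrt n}
+\frac{A^4(\mE\|\xi_1\|_\infty^4+\mE\|g\|_\infty^4)}{n}.
\]
\end{lemma}

\begin{proof}
Take independent copies $\gamma_1,\dots,\gamma_n$ of $g$, independent of the
$\xi_i$, and put $Y_i=n^{-1/2}(\sum_{l<i}\gamma_l+\sum_{l>i}\xi_l)$. Then
\[
\mE H(V)-\mE H(g)=\sum_{i=1}^n
\mE\{H(Y_i+\xi_i/\sqrt n)-H(Y_i+\gamma_i/\sqrt n)\}.
\]
Expand both terms about $Y_i$ to degree three. The terms of degree at most two
cancel in expectation, since $\xi_i$ and $\gamma_i$ are independent of $Y_i$ and
have the same mean and covariance. The cubic term in $\gamma_i$ has mean zero by
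symmetry. The cubic term in $\xi_i$ and the two fourth-order remainders give the
bound.
\end{proof}

\section{Proof of Proposition \ref{linear}}

By (C1), (C2) and (C4)(ii), the variables $x_{ij}x_{ik}\ddot b(x_i^T\beta^0)$ are
bounded in absolute value by a constant $C_0$. The Cauchy--Schwarz inequality gives
$\Theta_{jj}\Sigma_{jj}\ge1$. With (C6) and $r_j\ge1$, we obtain
\begin{equation}\label{basicbounds}
\Theta_{jj}\ge1/C_0,\qquad M\lesssim(\log p)^{1/4}.
\end{equation}
Let $W=\dot\ell(\beta^0)=n^{-1}\sum_ix_iw_i$. By (C4)(i),
$\mE e^{\theta nW_j}\le e^{n\theta^2\sigma^2L^2/2}$, and taking
$\theta=\pm2\eta/(\sigma L)$ gives $\mP(|W_j|>2\sigma L\eta)\le2p^{-2}$. By
Hoeffding's inequality, each entry of $\Sigma_n(\beta^0)-\Sigma$ exceeds $u$ in
absolute value with probability at most $2e^{-nu^2/(2C_0^2)}$. Hence, with high
probability,
\begin{equation}\label{event}
\|W\|_\infty\le\lambda/a,\qquad \|\Sigma_n(\beta^0)-\Sigma\|_\infty\le3C_0\eta .
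\end{equation}
The rest of the proof is deterministic and takes place on this event.

\subsection{The Lasso}

By concavity of $\ell$ and $\|W\|_\infty<\lambda$, the objective in \eqref{lasso}
tends to infinity with $\|\beta\|_1$, so $\hb$ exists. Put $\Delta=\hb-\beta^0$ and
$\bar\Sigma=\int_0^1\Sigma_n(\beta^0+u\Delta)\,du$. Then
$\dot\ell(\hb)=W-\bar\Sigma\Delta$, and by optimality this vector is a subgradient
of $\lambda\|\cdot\|_1$ at $\hb$. Therefore
\begin{equation}\label{basic}
0\le\Delta^T\bar\Sigma\Delta
\le\lambda\bigl(\|\Delta\|_1/a+\|\beta^0\|_1-\|\hb\|_1\bigr)
\le2\lambda\|\Delta\|_1 .
\end{equation}
We use the nonnegativity of the bracket twice. First, with
$\|\Delta\|_1\le\|\hb\|_1+B$, it gives $\|\hb\|_1\le B(a+1)/(a-1)$. So along the
segment from $\beta^0$ to $\hb$, all arguments of $\ddot b$ lie in a fixed compact
interval, where $\ddot b$ is Lipschitz and lies between positive constants. Second,
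with $\|\beta^0\|_1-\|\hb\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1$, it gives
$(a-1)\|\Delta_{S^c}\|_1\le(a+1)\|\Delta_S\|_1$. Since
$\|\Delta_S\|_1\le\sqrt{s_0}\|\Delta_S\|_2$, the vector $\Delta$ lies in the cone
of (C3) and $\|\Delta\|_1^2\lesssim s_0\|\Delta\|_2^2$. As $s_0\eta\to0$, it follows
that
\[
\Delta^T\bar\Sigma\Delta\gtrsim\Delta^T\Sigma_n(\beta^0)\Delta
\ge\Delta^T\Sigma\Delta-3C_0\eta\|\Delta\|_1^2
\ge(c/s_0-3C_0\eta)\|\Delta\|_1^2\gtrsim\|\Delta\|_1^2/s_0 .
\]
With \eqref{basic}, this yields $\|\Delta\|_1\lesssim s_0\eta$. The Lipschitz
property, (C1) and \eqref{event} now give a constant $C_1$ such that
\begin{equation}\label{hess}
\|\Sigma_n(\hb)-\Sigma\|_\infty\le C_1s_0\eta,\qquad
\|\bar\Sigma-\Sigma\|_\infty\le C_1s_0\eta .
\end{equation}

\subsection{The precision matrix}

By \eqref{hess} and \eqref{tuning},
$\|\Sigma_n(\hb)\Theta_j-e_j\|_\infty\le C_1Ms_0\eta\le\lambda_n$. Thus $\Theta_j$
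is feasible in \eqref{clime}, so $\hT_j$ exists and
$\|\hT_j\|_1\le\|\Theta_j\|_1\le M$. The constraint in \eqref{clime} and
\eqref{hess} then imply
\begin{equation}\label{approxinv}
\|\Sigma\hT_j-e_j\|_\infty+\|\bar\Sigma\hT_j-e_j\|_\infty\lesssim Ms_0\eta .
\end{equation}
Let $d_j=\hT_j-\Theta_j=\Theta(\Sigma\hT_j-e_j)$. Because
$\|\Theta_j+d_j\|_1\le\|\Theta_j\|_1$, the $\ell_1$ norm of $d_j$ off the support
of $\Theta_j$ is at most its $\ell_1$ norm on that support. Hence, by
\eqref{approxinv} and (C6),
\begin{equation}\label{dj}
\|d_j\|_1\le2r_j\|d_j\|_\infty\lesssim r_jM^2s_0\eta\lesssim s_0(\log p)/\sqrt n .
\end{equation}

\subsection{The remainder}

Put $\delta_n=s_0^2(\log p)^{3/2}/\sqrt n$. Condition (C5)(ii) says precisely that
$\delta_n=o(1/\sqrt{\log p})$. The definition of the debiased estimator gives
\[
\hb^{\,d}_j-\beta^0_j-\Theta_j^TW=d_j^TW+(e_j-\bar\Sigma\hT_j)^T\Delta .
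\]
By \eqref{basicbounds}, \eqref{approxinv} and \eqref{dj}, together with
$\|W\|_\infty\lesssim\eta$ and $\|\Delta\|_1\lesssim s_0\eta$, the right side is
$O(\delta_n/\sqrt n)$. By \eqref{basicbounds} and \eqref{dj}, we also have
$\hT_{jj}/\Theta_{jj}=1+O(\delta_n/t_*)$, and in particular $\hT_{jj}>0$. If
$\nu\beta_j^0\le0$ and $\nu T_j\ge t$ with $t\in[0,t_*]$, then
\[
\nu Z_j=\frac{\nu\sqrt n\,\Theta_j^TW}{\Theta_{jj}^{1/2}}
\ge\frac{\nu\sqrt n\,\hb^{\,d}_j}{\Theta_{jj}^{1/2}}-C\delta_n
\ge t\Bigl(\frac{\hT_{jj}}{\Theta_{jj}}\Bigr)^{1/2}-C\delta_n\ge t-C'\delta_n .
\]
Take $h=C'\delta_n$. \qed

\section{Proof of Proposition \ref{count}}

In this section constants may depend on $\rho$. Let $g\sim N(0,R)$, and set
\[
q=\lceil(\log p)^{1/24}\rceil,\qquad K=q\sqrt{\log p}.
\]
Define smoothed counts by
\[
F_t(z)=\sum_{j=1}^mf\bigl(K(z_j-t+h)\bigr),\qquad
f(x)=\frac{\rho}{1+(\rho-1)e^{-x}} .
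\]
Since $f$ is positive and increasing with $f(0)=1$, we have $N(t)\le F_t(V)$.

\subsection{The Gaussian vector}

The function $f/\rho$ is the distribution function of a shifted logistic variable
$U$, and $\mE e^{|U|/2}<\infty$. By Lemma~\ref{tail}, for all $t\in[0,t_*]$,
\begin{equation}\label{mean}
\mE F_t(g)=\rho m\,\mE Q(t-h+U/K)
\le\rho mQ(t)\,\mE e^{(1+t_*)(h+|U|/K)}\le\rho^2mQ(t).
\end{equation}
The last step holds for large $n$ by dominated convergence, since $t_*h\to0$ and
$t_*/K\to0$. As $f^2\le\rho f$, Lemma~\ref{geb} and \eqref{mean} give
$\Var F_t(g)\le\rho^3\|R\|_{\op}\,mQ(t)$.

Let $\mathcal T$ be the set of $t\in[0,t_p]$ with
$2Q(t)\in\{1,\rho^{-1},\rho^{-2},\dots\}$. By Lemma~\ref{tail},
$|\mathcal T|\lesssim\log p$. Put $\mathcal T_*=\mathcal T\cup\{t_*\}$ and
\[
\mu_t=\rho^3mQ(t)\quad(t\in\mathcal T),\qquad \mu_{t_*}=1/\rho .
\]
Apply Chebyshev's inequality at the points of $\mathcal T$ and Markov's inequality
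at $t_*$. Summing a geometric series, we get
\begin{equation}\label{gauss}
\sum_{t\in\mathcal T_*}\mP\{F_t(g)>\mu_t\}
\lesssim\sum_{t\in\mathcal T}\frac{\|R\|_{\op}}{mQ(t)}+mQ(t_*)
\lesssim\frac{\|R\|_{\op}}{mQ(t_p)}+mQ(t_*)\to0,
\end{equation}
by Lemma~\ref{tail} and \eqref{hyp}. Now collect all thresholds in the function
\begin{equation}\label{Psi}
\Psi(z)=\sum_{t\in\mathcal T_*}\left(\frac{F_t(z)}{\rho\mu_t}\right)^{q}.
\end{equation}
By \eqref{gauss}, with high probability $\Psi(g)\le|\mathcal T_*|\rho^{-q}$, and
this bound tends to zero. Therefore $\mE e^{-\Psi(g)}\to1$.

\subsection{The replacement}

Call a positive smooth function $F$ on $\mR^m$ \emph{$A$-regular} if
\[
|\partial_v^kF|\le(A\|v\|_\infty)^kF\qquad\text{for all }v\text{ and }1\le k\le4.
\]
A positive linear combination of $A$-regular functions is $A$-regular, however many
terms it has. By Leibniz's rule and the binomial theorem, the product of an
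$A$-regular and an $A'$-regular function is $(A+A')$-regular.

Since $f'=f(1-f/\rho)$ and $0<f<\rho$, each derivative of $f$ equals $f$ times a
bounded function. Thus every $F_t$ is $CK$-regular, and $\Psi$ is $CqK$-regular.
The chain rule gives, for $1\le k\le4$,
\[
|\partial_v^ke^{-\Psi}|\lesssim(qK\|v\|_\infty)^k(1+\Psi)^ke^{-\Psi}
\lesssim(qK\|v\|_\infty)^k .
\]
So Lemma~\ref{lind} applies to $H=e^{-\Psi}$ with
$A\asymp qK\asymp(\log p)^{7/12}$. By \eqref{hyp},
$\mE\|\xi_1\|_\infty^3\lesssim(\log p)^{3/4}$. Integrating the bound
$\mP(\|g\|_\infty>u)\le\min\{1,2me^{-u^2/2}\}$ gives
$\mE\|g\|_\infty^4\lesssim(\log p)^2$. Consequently,
\[
|\mE e^{-\Psi(V)}-\mE e^{-\Psi(g)}|
\lesssim\frac{(\log p)^{5/2}}{\sqrt n}+\frac{(\log p)^{13/3}}{n}\to0 .
\]
Hence $\mE e^{-\Psi(V)}\to1$. As $\Psi\ge0$, it follows that $\Psi(V)<1$ with high
probability.

On that event $N(t)\le F_t(V)<\rho\mu_t$ for every $t\in\mathcal T_*$. In particular
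$N(t_*)<1$, so $N(t_*)=0$. For any $t\in[0,t_p]$, let $\tau$ be the largest point of
$\mathcal T$ not exceeding $t$; it exists because $0\in\mathcal T$. Then
$Q(\tau)\le\rho Q(t)$, and so
$N(t)\le N(\tau)\le\rho^4mQ(\tau)\le\rho^5mQ(t)$. \qed

\section{Proof of Theorem \ref{main}}

Take $h$ from Proposition~\ref{linear} and $\rho^5=1+\varepsilon$. We apply
Proposition~\ref{count} with $m=2p-s_0$ and
\[
\xi_i=\bigl(\nu\,\Theta_j^Tx_iw_i/\Theta_{jj}^{1/2}\bigr)_{(j,\nu)\in\mathcal I},
\qquad\text{so that}\qquad V=(\nu Z_j)_{(j,\nu)\in\mathcal I}.
\]
Since $x_iw_i$ is centered with covariance $\Sigma$, the entries of $R$ are
$\nu\nu'\Theta_{jk}/(\Theta_{jj}\Theta_{kk})^{1/2}$, and its diagonal entries equal
one. By \eqref{basicbounds}, (C1) and (C4)(i),
\[
\|R\|_{\op}\le2C_0M\lesssim(\log p)^{1/4},\qquad
\mE\|\xi_1\|_\infty^4\lesssim M^4\,\mE w_1^4\lesssim\log p .
\]
Condition (C5)(i) gives $(\log p)^5=o(n)$, so \eqref{hyp} holds.

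With high probability the conclusions of both propositions hold, and we work on
that event. By Proposition~\ref{linear}, the procedure makes at most $N(t_0)$ wrong
reports. If the set in \eqref{t0} is empty, then $t_0=t_*$ and $\FDP=0$. Otherwise
$t_0\le t_p$, and $pG(t_0)\le\alpha D(t_0)$ because $G$ is continuous and $D$ is
nonincreasing. In that case
\[
\FDP\le\frac{N(t_0)}{D(t_0)}
\le\frac{(1+\varepsilon)(2p-s_0)Q(t_0)}{2pQ(t_0)/\alpha}
=(1+\varepsilon)\,\alpha\Bigl(1-\frac{s_0}{2p}\Bigr).
\]
This proves the first assertion. Since $\FDP\le1$ always, it also gives
$\FDR\le(1+\varepsilon)\alpha(1-\frac{s_0}{2p})+o(1)$. Divide by
$\alpha(1-\frac{s_0}{2p})\ge\alpha/2$, take the upper limit, and let
$\varepsilon\downarrow0$ to obtain the second. \qed

\end{document}
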